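# How Early Can Arms Be Accepted or Rejected in Fixed-Budget Thresholding Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Elimination algorithms for the thresholding bandit problem, such as AugUCB and CSAR, classify arms irrevocably before the budget $T$ is spent. We determine how early any algorithm can do this, whatever its sampling rule. Take $K$ unit-variance Gaussian arms with nonzero gaps $\Delta_i$, and let $T\to\infty$ with $K$ fixed. Put $h_i=\Delta_i^{-2}$ and $H=\sum_i h_i$, and let $W_k$ be the sum of the $k$ smallest $h_i$.

If the error exponent is of order $1/H$ on every instance, the $k$-th decision typically needs time of order $TW_k/\sum_i\min(h_i,W_k)$. One algorithm attains these times for all $k$. Guaranteed deadlines cost more, and we find the best worst-case exponent for every schedule of deadlines, up to absolute constants. For one decision every $T/K$ pulls it is $(1+o(1))/(2H\ln^2K)$ as $K$ grows. A warm-up of order $\ln^2K$ rounds is necessary and sufficient to restore order $1/H$. The constant-factor results also hold for rewards in $[0,1]$ and threshold $1/2$, with unknown variances and the variance-aware complexity.

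## 1 Introduction

This paper concerns the timing of decisions in the thresholding bandit problem (TBP), a pure exploration problem for stochastic multi-armed bandits. A learner faces a set $A$ of $K$ arms with unknown means $r_i$. Each pull returns an independent reward from the chosen arm. Given a threshold $\tau$ and a budget of $T$ pulls, the learner must recover $S_\tau=\{i\in A:r_i\ge\tau\}$. If it returns $\hat S_\tau$, its expected loss is

$$\mathbb E[\mathcal L(T)]=\mathbb P(\hat S_\tau\ne S_\tau).$$

Let $\Delta_i=|r_i-\tau|$ and $H=\sum_i\Delta_i^{-2}$. For 1-sub-Gaussian rewards and large $T$, the best possible guarantee is $\exp(-\Theta(T/H))$. It is attained by APT [Locatelli *et al.*, 2016], which commits to nothing until it stops.

AugUCB [Anonymous] instead removes an arm once its confidence interval is well clear of the threshold. A removed arm is never pulled again, so its label is final. The authors present the freedom to remove any number of arms at any step as a gain over SAR [Bubeck *et al.*, 2013] and CSAR [Chen *et al.*, 2014], which settle one arm per round. Their analysis has each arm removed after $O(\log T)$ pulls, and also claims an error exponentially small in $T$. These two properties are incompatible (Section 8). We ask how early decisions can be made when the error guarantee is kept.

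## 2 Motivation

The time of a decision matters whenever someone acts on it before the experiment ends.

1. *Screening pipelines:* Candidates that pass a test move to a second stage. That stage needs a steady supply of verdicts, so the first stage works to deadlines.
2. *Releasing resources:* A channel or machine under test cannot be put into service. Easy cases should be released as soon as it is safe to do so.
3. *Design of elimination rules:* A lower bound on decision times limits every choice of confidence radius, round length and sampling index at once.

## 3 Contribution

Say that an algorithm has *efficiency* $\gamma$ if $\gamma$ is the largest number for which its error is at most $\exp(-(\gamma-o(1))T/H)$ on every instance as $T\to\infty$. For unit-variance Gaussian arms with nonzero gaps we prove the following.

1. **Typical times (Theorem 1).** On every instance, with probability tending to one, the $k$-th decision needs time of order at least $\gamma\phi_kT$, where $\phi_k=W_k/\sum_i\min(h_i,W_k)$. One algorithm of constant efficiency matches this for all $k$.
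2. **One deadline (Theorem 2).** If $k$ decisions must always be made by time $sT$, then, as $K\to\infty$,
$$\gamma\le(1+o(1))\frac{Ks}{2(\sqrt k+\ln K)^2}.$$
This is attained, including its constant, when $k=o(K)$ and $s\le(\sqrt k+\ln K)^2/(64K)$.
3. **Every schedule (Theorem 3).** If the $k$-th decision is due at time $s_kT$, the best efficiency is of order $K\min_k s_k/(k+\ln^2K)$.

Theorem 4 extends the first and third results to rewards in $[0,1]$ with $\tau=1/2$ and unknown variances.

## 4 Related Works and Previous Results

Earlier work falls into the two usual settings.

1. Fixed Budget setting: [Locatelli *et al.*, 2016] show that the best efficiency without deadlines is of constant order. [Ouhamma *et al.*, 2021] analyse a wider family of index rules. [Zhong *et al.*, 2017] attain the complexity $\sum_i(\sigma_i^2/\Delta_i^2+1/\Delta_i)$ without knowing it. A published version of AugUCB, with different parameters, is [Mukherjee *et al.*, 2017]. Anytime methods such as APT and that of [Jourdan *et al.*, 2023] make early recommendations but may revise them. Shortening the budget of APT or CSAR so that a decision arrives every $T/K$ pulls leaves a guaranteed efficiency of order $1/K$. We show that the optimum is $(1+o(1))/(2\ln^2K)$.
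2. Fixed Confidence setting: [Kano *et al.*, 2019] and [Katz-Samuels and Jamieson, 2020] bound the times at which good arms are output, and [Tirinzoni and Degenne, 2022] study elimination under adaptive sampling. There the required confidence is an input. In our problem it is $e^{-\gamma T/H}$ with $H$ unknown, which causes the truncation in $\phi_k$. The reduction of [Balagopalan *et al.*, 2026] from fixed confidence to fixed budget concerns only the final answer.

The closest precedent for our squared logarithm is [Gong and Sellke, 2023], which builds on [Grossman and Moshkovitz, 2016]. They show that selecting one good arm from an infinite reservoir with $N$ pulls has optimal failure probability $\exp(-\Theta(N/\log^2N))$. We borrow their idea of making empirical means decline slowly in logarithmic time. Our bound must also handle $k$ decisions and control the complexity of a finite instance. Logarithmic factors also appear in the bounds of [Zhao *et al.*, 2023] for returning one of many good arms.

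The efficiency criterion and the form of our change of measure follow [Komiyama *et al.*, 2022] and [Degenne, 2023]. Comparing with an easier instance is an idea of [Carpentier and Locatelli, 2016]. Algorithm 2 is a variant of Successive Rejects [Audibert *et al.*, 2010]. To our knowledge, optimal decision times for the fixed-budget TBP have not been determined before.

## 5 Notation Used and Assumptions

We assume $K\ge2$ and $\Delta_i>0$ for all $i$. Until Section 7.6 we take $\tau=0$. Lower bounds use unit-variance Gaussian arms. The guarantees for our algorithms hold for all 1-sub-Gaussian arms. We write $\hat r_i$ for an empirical mean and $w(I)=\sum_{i\in I}w_i$.

An algorithm knows $K$ and $T$ and may be randomized. At any time it may *decide* an arm by giving it a final label, $+1$ (accept) or $-1$ (reject). All arms must be decided by the end. Let $D_k$ be the number of pulls made before the $k$-th decision. Our lower bounds allow decided arms to be pulled again, but our algorithms never do so.

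The error exponent on an instance $r$ and the efficiency are

$$\mathcal E(r)=\liminf_{T\to\infty}-\frac1T\ln\mathbb E_r[\mathcal L(T)],\qquad \gamma=\inf_r H(r)\,\mathcal E(r),$$

where the infimum is over Gaussian instances. When $T$ is too small for one of our procedures to be defined, it decides all arms arbitrarily at time 0.

We use one published bandit result.

**Fact 1** ([Locatelli *et al.*, 2016], Theorem 2). *On at most $K$ 1-sub-Gaussian arms of complexity at most $H$, APT with precision $0$ and budget $t\ge2K$ errs with probability at most $K^2(1+\ln t)^2e^{-t/(64H)}$.*

## 6 Algorithms

Algorithm 1 first guesses the hardness of each arm. It decides easy arms on limited evidence only after checking that the other arms are hard enough to justify this. Its error bound does not depend on the guesses being right.

**Algorithm 1: Verify and Decide**

1. Pull every arm $\lceil T/(16K^2)\rceil$ times. Set $\tilde h_i=\hat r_i^{-2}$, or $\tilde h_i=1$ if $\hat r_i=0$. Renumber the arms so that $\tilde h_1\le\dots\le\tilde h_K$. Put $\tilde W_k=\sum_{i\le k}\tilde h_i$ and $\tilde\phi_k=\tilde W_k/\sum_i\min(\tilde h_i,\tilde W_k)$.
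2. For each power of two $s\in[1/K,1/16]$, in increasing order, run an epoch with fresh samples:
   - Let $k$ be the largest index with $\tilde\phi_k\le s$. One exists since $\tilde\phi_1=1/K$. Put $u=\tilde W_k$, $g_i=\min(\tilde h_i,u)$ and $G=\sum_i g_i$.
   - Pull each undecided arm $i\le k$ exactly $n_i=\lceil Tg_i/G\rceil$ times, and test whether $|\hat r_i|\ge\frac12g_i^{-1/2}$.
   - Pull each arm $i>k$ exactly $n_i=\lceil Tug_i/G^2\rceil$ times, and test whether $|\hat r_i|\le2g_i^{-1/2}$.
   - If all tests pass, decide the undecided arms $i\le k$ by the signs of $\hat r_i$.
3. Run APT on the undecided arms with the remaining budget.

Algorithm 2 always decides $k$ arms of a set $B$ within $t>K$ pulls. It repeatedly sets aside the arm that looks hardest. Put $\Lambda_k=\sqrt k+\ln K$.

**Algorithm 2: Screen$(B,k,t)$**

1. Put $P=|B|-k+1$, $z=(t-K)/\Lambda_k$ and $n_m=\lceil z/\max(m,\sqrt k)\rceil$.
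2. For $m=P,P-1,\dots,2$, bring each surviving arm to $n_m$ pulls within this call. Then set aside the survivor with the smallest $|\hat r_i|$, leaving it undecided.
3. Decide the $k$ survivors by the signs of $\hat r_i$.

The number of pulls is $kn_2+\sum_{m=2}^Pn_m\le z(\sqrt k+\ln P)+|B|\le t$.

Algorithm 3 calls Screen on batches of growing size.

**Algorithm 3: Paced Screening$(\beta,b,k_1)$**

Put $k_0=0$ and $k_j=2^{j-1}k_1$. Batch $j\ge1$ is allotted the time from the end of the previous allotment until $\lfloor\beta(b+k_{j-1})T\rfloor$, and uses fresh samples.

- If $k_j\le K/2$, run Screen on the undecided arms to decide $k_j-k_{j-1}$ of them.
- Otherwise run APT on the undecided arms, decide them all, and stop.

## 7 Main Results

### 7.1 Problem Complexity

Let $h_i=\Delta_i^{-2}$ and $H=\sum_ih_i$, and let $W_k$ be the sum of the $k$ smallest $h_i$. A learner that knows the gaps can pull arm $i$ about $Th_i/H$ times, easiest arm first. It has exponent $1/(2H)$ and makes its $k$-th decision at time about $TW_k/H$.

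When the gaps are unknown, the right quantity is

$$\phi_k=\frac{W_k}{G_k},\qquad G_k=\sum_{i\in A}\min(h_i,W_k).$$

Thus an arm's hardness counts only up to the total hardness of the arms being decided. We have

$$\max\{1/K,\;W_k/H\}\le\phi_k\le k/K.$$

For the right inequality, note that each of the $K-k$ hardest arms contributes at least $W_k/k$ to $G_k$.

### 7.2 Theorem 1: Typical Decision Times

Our lower bounds run the algorithm on rewards whose mean may drift, and choose a stationary instance afterwards.

**Lemma 1.** *Let $f_1,\dots,f_K$ be bounded, piecewise continuous functions on $[0,1]$. Under $\mathbb Q_T$, let the $j$-th reward of arm $i$ be $\mathcal N(f_i(j/T),1)$, independently. Suppose that $\limsup_T\mathbb Q_T(D_k\le sT)>0$. Then there are $w\in[0,1]^K$ with $w(A)\le s$, a set $I$ of $k$ arms, and labels $(y_i)_{i\in I}$ with the following property. Every Gaussian instance $\lambda$ with $y_i\lambda_i<0$ for some $i\in I$ satisfies*

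$$\mathcal E(\lambda)\le\frac12\sum_{l\in A}\int_0^{w_l}(f_l(v)-\lambda_l)^2\,dv.$$

*Proof.* Record the pull counts $n$ at the $k$-th decision, the first $k$ decided arms $I$, and their labels $y$. There are at most $(3T+3)^K$ records. So, for some $c>0$ and along a subsequence of budgets, there is a record with $n(A)\le sT$ whose event $E_T$ has $\mathbb Q_T(E_T)\ge c(3T+3)^{-K}$. Pass to a further subsequence on which $I$ and $y$ are constant and $n/T\to w$.

The event $E_T$ is determined by the algorithm's random seed and the first $n_l$ rewards of each arm $l$. The likelihood ratio $Z=d\mathbb Q_T/d\mathbb P_\lambda$ of these variables satisfies

$$\mathbb E_\lambda Z^p=e^{p(p-1)C_T},\qquad C_T=\frac12\sum_l\sum_{j\le n_l}(f_l(j/T)-\lambda_l)^2.$$

For $p>1$, Hölder's inequality gives $\mathbb Q_T(E_T)\le e^{(p-1)C_T}\mathbb P_\lambda(E_T)^{1-1/p}$. Hence

$$-\ln\mathbb P_\lambda(E_T)\le pC_T-\frac p{p-1}\ln\mathbb Q_T(E_T).$$

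Under $\lambda$, the event $E_T$ is an error. Divide by $T$, take the limit along the subsequence, and let $p\downarrow1$. □

**Theorem 1.**

*(a) If an algorithm has efficiency $\gamma>0$, then on every Gaussian instance, for every $k$ and every $s<\gamma\phi_k/2$, we have $\mathbb P(D_k\le sT)\to0$.*

*(b) For 1-sub-Gaussian arms and $T\ge16K^2$, Algorithm 1 satisfies*

$$\mathbb E[\mathcal L(T)]\le2K^2(1+\ln T)^2e^{-T/(256H)}.$$

*With probability at least $1-2K^2e^{-T/(512K^2H)}$, it has $D_k\le64\phi_kT$ for all $k$.*

*Proof of (a).* Suppose that the probability does not tend to zero. Apply Lemma 1 with $f_l\equiv r_l$. Put $g_l=\min(h_l,W_k)$ and $J=\{l:h_l>W_k\}$. There is an arm $i\in I$ with

$$\sum_{l\in J\cup\{i\}}\frac{w_l}{g_l}\le\frac s{W_k}.\tag{1}$$

Indeed, if $I$ meets $J$, take $i\in I\cap J$. Otherwise take $i\in I$ minimizing $w_i/h_i$. Then $w_i/g_i\le w(I)/h(I)\le w(I)/W_k$, and the arms of $J$ contribute $w(J)/W_k$.

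Set $\lambda_i=-y_ig_i^{-1/2}$, and $\lambda_l=\operatorname{sign}(r_l)g_l^{-1/2}$ for $l\ne i$. Then $H(\lambda)=G_k$. Only arms $l\in J\cup\{i\}$ have moved, each by at most $2g_l^{-1/2}$. Lemma 1 and (1) give $\mathcal E(\lambda)\le2s/W_k$. So $\gamma\le2s/\phi_k$, a contradiction.

*Proof of (b).* We bound the budget, the error and the decision times in turn.

*Budget.* Since $K\le T/(16K)$, step 1 uses at most $T/(8K)$ pulls. Epoch $s$ uses at most $2Tu/G+K\le\frac{33}{16}sT$ pulls. So epoch $s$ ends by time $5sT$, and at least $T/2$ pulls remain for APT.

*Error.* Condition on the history before an epoch. Suppose first that $H\ge G/32$. An arm $i\le k$ passes its test with the wrong sign with probability at most

$$e^{-n_i/(8g_i)}\le e^{-T/(8G)}\le e^{-T/(256H)}.$$

Suppose instead that $H<G/32$, and let $F=\{i>k:h_i\le g_i/16\}$. Since $u\le G/16$, we have $g(F)\ge G-u-16H\ge G/4$. An arm $i\in F$ passes only if $|\hat r_i|\le\Delta_i/2$, which has probability at most $e^{-n_i/(8h_i)}$. By Cauchy–Schwarz and $g_i\le u$,

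$$\sum_{i\in F}\frac{g_i}{h_i}\ge\frac{(\sum_{i\in F}\sqrt{g_i})^2}{H}\ge\frac{g(F)^2}{uH}\ge\frac{G^2}{16uH}.$$

By independence, all tests pass with probability at most

$$\exp\Big(-\frac{Tu}{8G^2}\cdot\frac{G^2}{16uH}\Big)=e^{-T/(128H)}.$$

In either case the epoch makes a wrong decision with probability at most $Ke^{-T/(256H)}$. There are fewer than $K$ epochs. Adding Fact 1 gives the error bound.

*Decision times.* In step 1, the inequality $|\hat r_i-r_i|\le\Delta_i/4$ fails with probability at most $2e^{-T/(512K^2H)}$ for each arm. Suppose that it holds for all arms. Then $\tilde h_i/h_i\in[1/2,2]$, so $G\le2H$. Since $1/\phi_k=\sum_i\min(h_i/W_k,1)$, we also have $\tilde\phi_k\le4\phi_k$.

In any epoch, $\Delta_i\ge(2g_i)^{-1/2}$ for $i\le k$, and $\Delta_i\le(2/g_i)^{1/2}$ for $i>k$. So a test passes whenever $|\hat r_i-r_i|\le g_i^{-1/2}/5$. As $n_i/g_i\ge Tu/G^2\ge T/(2KH)$, it fails with probability at most $2e^{-T/(100KH)}$. A union bound over at most $K^2$ events shows that, with the stated probability, step 1 is accurate and all tests pass.

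On this event fix $k$, and let $s$ be the least power of two with $s\ge\tilde\phi_k$. Then $1/K\le s\le8\phi_k$. If $s\le1/16$, then $D_k\le5sT\le40\phi_kT$. Otherwise $s\ge1/8$, so $D_k\le T\le64\phi_kT$. □

### 7.3 Theorem 2: One Guaranteed Deadline

Since $\phi_k\le k/K$, Algorithm 1 run with budget $\lfloor T/64\rfloor$ typically keeps a pace of one decision per $T/K$ pulls, at constant efficiency. We now show that this pace cannot be guaranteed at constant efficiency. We first analyse Screen, which will give the matching bound.

**Lemma 2.** *If $P\ge\max(2,\sqrt k)$, then Screen$(B,k,t)$ makes a wrong decision with probability at most*

$$e\,(1+x)^{K^2/2}e^{-x},\qquad x=\frac{P(t-K)}{2H\Lambda_k(\Lambda_k+5)}.$$

*Proof.* Draw $n_2$ rewards for every arm in advance, and let $\hat r_l(n)$ be the mean of the first $n$. Use the conventions $n_1=\infty$ and $\hat r_l(\infty)=r_l$. For $1\le m<P$ put $v_m=1/n_{m+1}-1/n_m\ge0$, and write

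$$\hat r_l(n_{m+1})-\hat r_l(n_m)=\sqrt{v_m}\,\xi_{l,m},$$

with $\xi_{l,m}=0$ if $v_m=0$.

The coefficient vectors of the averages of the first $n$ and the first $n'$ rewards have inner product $1/\max(n,n')$. So the $\xi_{l,m}$ with $v_m>0$ are orthonormal linear forms in the centred rewards. Hence $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for every vector $a$, in dimension at most $K^2$. Averaging over $a\sim\mathcal N(0,\alpha\,\mathrm{Id})$, with $0<\alpha<1$, gives $\mathbb Ee^{\alpha\|\xi\|^2/2}\le(1-\alpha)^{-K^2/2}$. Markov's inequality with $\alpha=x/(1+x)$ yields

$$\mathbb P(\|\xi\|^2\ge2x)\le e(1+x)^{K^2/2}e^{-x}.\tag{2}$$

Now suppose that arm $i$ is decided wrongly. Let $B_m$ be the survivors at the start of stage $m$, with the other $k-1$ decided arms left out. Then $|B_m|=m$. Put $B_1=\{i\}$, and let $M_m$ be the average of $|\hat r_l(n_m)|$ over $B_m$.

Removing a smallest value cannot lower an average. So, for $2\le m<P$,

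$$M_{m+1}\le\frac1m\sum_{l\in B_m}|\hat r_l(n_{m+1})|\le M_m+\frac{\sqrt{v_m}}m\sum_{l\in B_m}|\xi_{l,m}|.$$

Since arm $i$ has the wrong sign, $M_2\le|\hat r_i(n_2)|\le\sqrt{v_1}|\xi_{i,1}|$. By Jensen's inequality and telescoping,

$$\sqrt{P/H}\le\frac1P\sum_{l\in B_P}\Delta_l\le M_P+\frac1P\sum_{l\in B_P}\sum_{m<P}\sqrt{v_m}|\xi_{l,m}|.$$

Combine these inequalities and apply Cauchy–Schwarz:

$$\sqrt{P/H}\le\sum_{m<P}\sum_{l\in B_P}\Big(\frac{\mathbf 1\{l\in B_m\}}m+\frac1P\Big)\sqrt{v_m}|\xi_{l,m}|\le\|\xi\|\Big(\sum_{m<P}v_m\Big(\frac1m+\frac3P\Big)\Big)^{1/2}.$$

By summation by parts, the last sum equals

$$\sum_{m=2}^P\frac1{m(m-1)n_m}+\frac4{Pn_P}\le\frac1z\Big(\sum_{m=2}^P\frac{m+\sqrt k}{m(m-1)}+4\Big)\le\frac{\Lambda_k+5}z.$$

Thus an error forces $\|\xi\|^2\ge2x$, and (2) applies. □

**Theorem 2.** *There is a sequence $\eta_K\to0$ such that the following holds for all $K\ge2$, $1\le k\le K$ and $0<s\le1$.*

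*(a) Every algorithm with $D_k\le sT$ on every run has*

$$\gamma\le(1+\eta_K)\frac{Ks}{2\Lambda_k^2}.$$

*(b) If $k\le K/2$ and $s\le\Lambda_k^2/(64K)$, some algorithm with $D_k\le sT$ on every run has*

$$\gamma\ge\frac{(K-k)s}{2\Lambda_k(\Lambda_k+5)}.$$

The bounds agree to a factor $1+o(1)$ when $K\to\infty$ and $k=o(K)$. Part (a) also applies if a missed deadline is allowed but counted as an error, since the algorithm could guess at the deadline instead.

*Proof of (a).* Theorem 1(a) with equal gaps gives $\gamma\le2Ks/k$. This supplies a finite $\eta_K$ for every $K$, so we may assume that $K$ is large.

*The drift.* Put

$$\ell=\ln K,\quad\epsilon=1/\ell,\quad b=\epsilon s/k,\quad a=\min\{b,\,s\ell^3/K\},\quad L=\ln(b/a),\quad q=(1-\epsilon)\sqrt k.$$

Define

$$\bar f(v)=\begin{cases}q+L,&v\le a,\\ q+\ln(b/v),&a\le v\le b,\\ q,&v\ge b,\end{cases}\qquad f=\bar f-\mathbf 1_{(a,b)}.$$

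Then $(v\bar f)'=f$ almost everywhere, so $\bar f$ is the running average of $f$. The function $V(v)=\int_0^vf^2-v\bar f(v)^2$ has derivative $(v\bar f')^2=\mathbf 1_{(a,b)}$ almost everywhere. Hence, for every real $\mu$,

$$\int_0^v(f-\mu)^2=V(v)+v(\bar f(v)-\mu)^2\le\min(v,b)+v(\bar f(v)-\mu)^2.\tag{3}$$

The deadline holds on every run, so Lemma 1 applies with all $f_l=f$. Let $i$ minimize $w_i$ over $I$, and set

$$\lambda_i=-y_i\epsilon\sqrt k,\qquad\lambda_l=\bar f(w_l)\quad(l\ne i).$$

*The exponent at $\lambda$.* Lemma 1 and (3) give

$$2\mathcal E(\lambda)\le\sum_l\min(w_l,b)+w_i\big(\bar f(w_i)+\epsilon\sqrt k\big)^2.$$

If $w_i\ge b$, the last term is $kw_i\le w(I)$, and the sum is at most $kb+w(A\setminus I)$. The total is at most $s+kb$.

If $w_i<b$, the sum is at most $s$. The last term vanishes when $w_i=0$. Otherwise, with $\zeta=\ln(b/w_i)$, it is at most

$$be^{-\zeta}(\sqrt k+\zeta)^2\le kb\,e^{-\zeta}(1+\zeta)^2\le2kb.$$

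Since $kb=\epsilon s$, in both cases

$$\mathcal E(\lambda)\le(1+2\epsilon)s/2.\tag{4}$$

*The complexity of $\lambda$.* An arm $l\ne i$ has $\lambda_l<q+L$ only if $a<b$ and $w_l>a=s\ell^3/K$. There are at most $K/\ell^3$ such arms, and each has $\lambda_l\ge q\ge\sqrt k/2$. Using $\Lambda_k\le2\ell\sqrt k$,

$$H(\lambda)\le\frac K{(q+L)^2}+\frac{4K}{k\ell^3}+\frac{\ell^2}k\le\frac K{(q+L)^2}+\frac K{\Lambda_k^2}\Big(\frac{16}\ell+\frac{4\ell^4}K\Big).$$

Also $L\ge\ell-\ln k-4\ln\ell\ge\ell-6\ln\Lambda_k$, so $q+L\ge(1-\epsilon)\Lambda_k-6\ln\Lambda_k$. Since $\Lambda_k\ge\ell$,

$$H(\lambda)\le\Big(1+O\Big(\frac{\ln\ell}\ell\Big)\Big)\frac K{\Lambda_k^2},$$

uniformly in $k$ and $s$. Multiplying by (4) proves (a).

*Proof of (b).* Run Screen$(A,k,\lfloor sT\rfloor)$, and then APT on the other arms. By Lemma 2, the first part has exponent at least $(K-k)s/(2H\Lambda_k(\Lambda_k+5))$. The assumption on $s$ makes this quantity at most $1/(128H)$, and also gives $s\le1/2$. By Fact 1, the second part has exponent at least $1/(128H)$. □

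### 7.4 Theorem 3: Every Schedule

A *schedule* is a sequence $0<s_1\le\dots\le s_K\le1$. Let $\gamma^*$ be the supremum of the efficiencies of algorithms that have $D_k\le s_kT$ for all $k$ on every run.

**Theorem 3.** *For every schedule,*

$$\frac{K\beta}{512}\le\gamma^*\le(1+\eta_K)\frac{K\beta}2,\qquad\text{where }\beta=\min_k\frac{s_k}{k+\ln^2K}.$$

*Proof.* The right inequality follows from Theorem 2(a), since $\Lambda_k^2\ge k+\ln^2K$.

For the left inequality, run Algorithm 3 with this $\beta$ and $b=k_1=\lceil\ln^2K\rceil$. If the $k$-th decision falls in batch $j$, then $k>k_{j-1}$, so

$$D_k\le\beta(b+k-1)T.\tag{5}$$

This is at most $s_kT$. Batch $j$ is allotted at least $\beta k_jT/4-1$ pulls.

In a Screen batch, $P=K-k_j+1\ge K/2+1$, so Lemma 2 applies conditionally on the past. The parameter $\Lambda=\sqrt{k_j-k_{j-1}}+\ln K$ is at most $2\sqrt{k_j}$, so $\Lambda(\Lambda+5)\le14k_j$. The batch therefore has exponent at least $K\beta/(224H)$.

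In the last batch $k_j>K/2$, so Fact 1 gives exponent at least $K\beta/(512H)$. A union bound over the batches completes the proof. □

### 7.5 Corollary 3.1: One Arm per Round

We specialize Theorem 3 to rounds of equal length, where each round after a warm-up ends with one decision.

**Corollary 3.1.** *For $s_k=(p+k)/(p+K)$ with $0\le p\le K$,*

$$\gamma^*=\Theta\big(\min\{1,\,(p+1)/\ln^2K\}\big).$$

*For $p=0$ and $K\to\infty$, we have $\gamma^*=(1+o(1))/(2\ln^2K)$.*

*Proof.* The ratio $(p+k)/(k+\ln^2K)$ is monotone in $k$ and lies in $[1/2,2]$ at $k=K$. Also $K/(p+K)\in[1/2,1]$. So Theorem 3 gives the first claim.

For $p=0$, the upper bound is Theorem 2(a) with $k=1$ and $s=1/K$. To attain it, run Algorithm 3 with $\beta=1/K$, $b=1$ and $k_1=\lceil\ln K\rceil$. By (5) it meets the schedule. By Lemma 2, its first batch has exponent at least $(1-o(1))/(2H\ln^2K)$.

Each later batch $j$ is allotted at least $k_jT/(4K)-1$ pulls. A later Screen batch has $\Lambda(\Lambda+5)\le14k_j\ln K$, and so has exponent at least $1/(224H\ln K)$. The last batch has exponent at least $1/(512H)$. For large $K$, the bound for the first batch is the smallest. □

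### 7.6 Theorem 4: Unknown Variances

Now let the rewards lie in $[0,1]$, with unknown variances $\sigma_i^2$, and let $\tau=1/2$. Redefine

$$h_i=\sigma_i^2/\Delta_i^2+1/\Delta_i.$$

Define $H$, $W_k$, $G_k$ and $\phi_k$ from these values. In the definition of efficiency, take the infimum over all such instances with nonzero gaps.

**Theorem 4.** *In this setting there are absolute constants $c,C>0$ such that:*

*(a) every algorithm of efficiency $\gamma>0$ has $\mathbb P(D_k\le c\gamma\phi_kT)\to0$, on every instance and for every $k$;*

*(b) one algorithm has efficiency at least $c$ and, on every instance, has $D_k\le C\phi_kT$ for all $k$ with probability tending to one;*

*(c) for every schedule, $cK\beta\le\gamma^*\le CK\beta$, with $\beta$ as in Theorem 3.*

*Proof.* For one arm, let $Y\in[-\frac12,\frac12]$ be the reward minus $\tau$. Write $\nu$ for its law, $\mu$ for its mean, $\sigma^2$ for its variance, and $h\ge2$ for its hardness.

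*Algorithms for (b) and (c).* Put $v=\mathbb EY^2$, $\omega=\sqrt{v+|\mu|}$ and $\theta=\mu/\omega$. Then $\theta^{-2}=h+1$ and $|\theta|\le\omega$. Let hats denote the empirical versions from $m$ samples, with $0/0=0$.

Fix $\epsilon>0$ and put $M=\max(\omega,\epsilon)$. Both $Y$ and $Y^2$ have variance at most $v$. By Bernstein's inequality, with probability at least $1-4e^{-m\epsilon^2}$,

$$|\hat\mu-\mu|,\ |\hat v-v|\le\sqrt{2v}\,\epsilon+\epsilon^2\le3M\epsilon.$$

On this event $|\hat\omega^2-\omega^2|\le6M\epsilon$. If $\omega\le\epsilon$, then $|\hat\theta-\theta|\le\hat\omega+\omega\le4\epsilon$. Otherwise, using $|\hat\theta|\le\hat\omega$,

$$|\hat\theta-\theta|=\frac{|\hat\mu-\mu+\hat\theta(\omega-\hat\omega)|}\omega\le\frac{|\hat\mu-\mu|+|\hat\omega^2-\omega^2|}\omega\le9\epsilon.$$

This tail bound holds for every $\epsilon$. So $\mathbb E\hat\theta=\theta+O(m^{-1/2})$, and $\sqrt m(\hat\theta-\mathbb E\hat\theta)/C_0$ is 1-sub-Gaussian for an absolute constant $C_0$.

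Take $m=\lceil\sqrt T\rceil$. Treat each block of $m$ pulls of an arm as one pull with reward $\sqrt m\,\hat\theta/C_0$. This gives a 1-sub-Gaussian problem with threshold $0$, budget $T'=\lfloor T/m\rfloor$, and hardnesses

$$h_i'=(1+o(1))\,C_0^2(h_i+1)/m.$$

For large $T$ it has the same correct labels, and it satisfies $T'/H'\ge T/(2C_0^2H)$ and $\phi_k'\le2\phi_k$. Theorem 1(b), Lemma 2 and Fact 1 are finite-budget bounds, so they apply to this problem. Algorithm 1 then gives (b), and Algorithm 3 gives the left inequality in (c).

*The right inequality in (c).* Given Gaussian rewards $X$, feed the algorithm $\mathbf 1\{X\ge0\}$. A Gaussian mean $\lambda\in[-1,1]$ becomes a Bernoulli arm with the same label, gap at least $|\lambda|/3$, and hardness at most $7/\lambda^2$. The resulting Gaussian algorithm has $H\mathcal E\ge\gamma/7$ whenever all means lie in $[-1,1]$. The bound on $H\mathcal E$ in the proof of Theorem 2(a) is unchanged when $f$ and $\lambda$ are multiplied by a small constant. So that proof needs only such instances, and it applies.

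*Part (a).* Fix $2\le g\le h$ and a sign $y$. We construct a law $\nu'$ on $[-\frac12,\frac12]$ whose mean has sign $y$, such that

$$h(\nu')\le45g,\qquad\int\frac{d\nu}{d\nu'}\,d\nu\le e^{32/g}.\tag{6}$$

Put $\delta=g^{-1/2}$. The inequality $h\ge g$ gives $|\mu|\le\sigma\delta+\delta^2$.

If $\sigma>6\delta$, let $d\nu'=(1+U)\,d\nu$ with $U=3y\delta(Y-\mu)/\sigma$. Then $\mathbb EU=0$ and $|U|\le1/2$. The new mean $\mu'=\mu+3y\delta\sigma$ satisfies $y\mu'\ge\delta\sigma$, and the new variance is at most $3\sigma^2/2$. So $h(\nu')\le2g$. The integral in (6) is $\mathbb E(1+U)^{-1}\le1+2\mathbb EU^2=1+18\delta^2$.

If $\sigma\le6\delta$, then $|\mu|\le7\delta^2$. Mix $\nu$ with a point mass at $y/2$ of weight $\pi=\min(3/4,16\delta^2)$. Then $d\nu/d\nu'\le1/(1-\pi)\le e^{32\delta^2}$. When $\pi=16\delta^2$, we have $y\mu'\ge\delta^2$ and the second moment is at most $44\delta^2$, so $h(\nu')\le45g$. When $\pi=3/4$, we have $y\mu'\ge1/4$, so $h(\nu')\le8$. This proves (6).

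Now suppose that $\mathbb P(D_k\le sT)$ does not tend to zero. Choose $E_T,n,w,I,y$ by the counting argument of Lemma 1, and $g_l,J,i$ as in (1). Apply (6) with $g=g_l$ to each arm $l\in J\cup\{i\}$, giving arm $i$ the sign $-y_i$. The new instance has complexity at most $45G_k$, and $E_T$ is an error on it. By Cauchy–Schwarz, its law $\mathbb P'$ satisfies

$$\mathbb P(E_T)^2\le\mathbb P'(E_T)\exp\Big(32\sum_{l\in J\cup\{i\}}n_l/g_l\Big).$$

By (1), its exponent is at most $32s/W_k$. Hence $\gamma\le1440s/\phi_k$, which proves (a). □

## 8 Examples

**A few very hard arms.** Let $K-m$ arms have $h_i=1$, and let $m\ge1$ arms have $h_i=M\ge K$. A learner that knows the gaps finishes the easy arms within a fraction of the budget that vanishes as $M\to\infty$. However, $\phi_{K-m}=1/(m+1)$ for every such $M$. With one very hard arm, every algorithm of constant efficiency must spend a constant fraction of its budget before it has decided all the easy arms.

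**The schedule of CSAR.** As $T\to\infty$, CSAR decides at the fractions

$$s_k=\frac{1+\sum_{j=K-k+2}^K1/j}{\sum_{j=1}^K1/j}.$$

Here $s_1=\Theta(1/\ln K)$ and $s_{\lceil K/2\rceil}\le2s_1$, so Theorem 3 gives $\gamma^*=\Theta(1/\ln K)$. No sampling rule can remove the logarithmic loss while keeping these decision times. Deciding one arm per round at fixed times is not itself the obstacle: by Corollary 3.1, equal rounds with a warm-up of order $\ln^2K$ rounds allow constant efficiency.

**AugUCB.** With the parameters of Corollary 7.1.1 of [Anonymous], the radius used for elimination by means is $O(\sqrt{\ln T/n_i})$. Take Bernoulli arms with mean $3/4$ and $\tau=1/2$. If the first $\lceil C'K\ln T\rceil$ rewards are all zero, for a large enough constant $C'$, some arm is removed with $\hat r_i=0$. So the misclassification probability is at least $T^{-O(K)}$, and cannot decay exponentially as that corollary would imply. Its proof replaces a constant $c_0$ by $\sqrt T$. Theorem 1(a) shows that on Gaussian arms no sampling rule gives positive efficiency while the first elimination stays at time $o(T)$.

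## 9 Conclusion and Future Work

At constant efficiency, the earliest typical time for the $k$-th decision is of order $T\phi_k$. The earliest time that can be guaranteed in advance is of order $T(k+\ln^2K)/K$. These laws hold for unit-variance Gaussian arms, and for rewards in $[0,1]$ with $\tau=1/2$ and the variance-aware complexity.

Our optimality statements concern exponents, with $T\to\infty$ before $K$ grows. The prefactor in Lemma 2 is large, and the best deadlines at moderate budgets remain open. So does the exact constant for a general schedule.

## References

[Anonymous] Thresholding bandits with Augmented UCB. Manuscript, author names withheld.

[Audibert *et al.*, 2010] J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *COLT*, 2010.

[Balagopalan *et al.*, 2026] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. *arXiv:2602.03972*, 2026.

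[Bubeck *et al.*, 2013] S. Bubeck, T. Wang, and N. Viswanathan. Multiple identifications in multi-armed bandits. In *ICML*, 2013.

[Carpentier and Locatelli, 2016] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *COLT*, 2016.

[Chen *et al.*, 2014] S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen. Combinatorial pure exploration of multi-armed bandits. In *NIPS*, 2014.

[Degenne, 2023] R. Degenne. On the existence of a complexity in fixed budget bandit identification. In *COLT*, 2023.

[Gong and Sellke, 2023] X.-Y. Gong and M. Sellke. Asymptotically optimal quantile pure exploration for infinite-armed bandits. In *NeurIPS*, 2023.

[Grossman and Moshkovitz, 2016] O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. In *FOCS*, 2016.

[Jourdan *et al.*, 2023] M. Jourdan, A. Delahaye-Duriez, and C. Réda. An anytime algorithm for good arm identification. *arXiv:2310.10359*, 2023.

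[Kano *et al.*, 2019] H. Kano, J. Honda, K. Sakamaki, K. Matsuura, A. Nakamura, and M. Sugiyama. Good arm identification via bandit feedback. *Machine Learning*, 108, 2019.

[Katz-Samuels and Jamieson, 2020] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. In *AISTATS*, 2020.

[Komiyama *et al.*, 2022] J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. In *NeurIPS*, 2022.

[Locatelli *et al.*, 2016] A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. In *ICML*, 2016.

[Mukherjee *et al.*, 2017] S. Mukherjee, N. K. Purushothama, N. Sudarsanam, and B. Ravindran. Thresholding bandits with Augmented UCB. In *IJCAI*, 2017.

[Ouhamma *et al.*, 2021] R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. In *NeurIPS*, 2021.

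[Tirinzoni and Degenne, 2022] A. Tirinzoni and R. Degenne. On elimination strategies for bandit fixed-confidence identification. In *NeurIPS*, 2022.

[Zhao *et al.*, 2023] Y. Zhao, C. Stephens, C. Szepesvári, and K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. In *ICML*, 2023.

[Zhong *et al.*, 2017] J. Zhong, Y. Huang, and J. Liu. Asynchronous parallel empirical variance guided algorithms for the thresholding bandit problem. *arXiv:1704.04567*, 2017.
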